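\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{enumerate}

\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\bN}{\bar N}
\newcommand{\ind}{\mathbf 1}

\newtheorem{twr}{Theorem}[section]
\newtheorem{cor}[twr]{Corollary}
\newtheorem{lem}[twr]{Lemma}
\newtheorem{prop}[twr]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[twr]{Remark}

\begin{document}

\title{Two-sided moment estimates for nonnegative chaoses with optimal dependence on the order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the $L_p$ norm of a tetrahedral chaos with nonnegative coefficients, generated by independent nonnegative mean-one variables $X_i\in L_p$, with a deterministic supremum built from their tails. For identically distributed variables the best constant for chaoses of order $d$ lies between $(\kappa_p/(4e))^d$ and $(2e^2\kappa_p)^d$, where $\kappa_p$ is an explicit function of $p$ and of the law. For laws with all moments finite, it is bounded in $p$ if and only if $\|X_1\|_q\le K^q$ for some $K$ and all $q\ge1$. It follows that the best constant in Meller's estimate for decoupled chaoses, which assumes $\|X_i\|_{2q}\le 2^k\|X_i\|_q$, is $\exp(kd\ln k+O(kd))$. Assuming only a uniform bound on one moment of order $s>1$, we obtain two-sided tail estimates and, with additional terms in the formula, two-sided estimates of all finite moments of order $p\ge1$. Their constants are exponential in $d$ and do not depend on $p$.

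\medskip
\noindent\textbf{\textit{AMS MSC 2020:}} 60E15
\end{abstract}

\section{Introduction}

By a nonnegative chaos of order at most $d$ we mean a random variable
\[
f(X)=\sum_{S\subset\{1,\ldots,n\},\ |S|\le d}a_S\prod_{i\in S}X_i ,
\]
where $a_S\ge0$ and $X_1,\ldots,X_n$ are independent and nonnegative. Homogeneous tetrahedral chaoses, decoupled or not, are special cases. We look for deterministic expressions comparable with $\|f(X)\|_p$ and for the true size of the constants in the comparison.

For $d=1$ such expressions were found by Lata{\l}a \cite{L97} for all distributions. For higher orders Lata{\l}a and {\L}ochowski \cite{LL} treated nonnegative variables with log-concave tails. Meller \cite{M16} extended their formula to variables which satisfy, for some positive integer $k$,
\begin{equation}\label{MC}
\|X_i\|_{2q}\le 2^k\|X_i\|_q\qquad\text{for all }q\ge1 .
\end{equation}
For decoupled chaoses he reports the constant $C^{k^3d}k^{6k^2d}d^{kd}$. The undecoupled case costs in addition the decoupling constant of \cite{dPM}. For symmetric variables there are two-sided bounds in the Gaussian case \cite{L06}, for log-concave tails and $d\le3$ \cite{AL}, for log-convex tails \cite{KL} and, recently, under \eqref{MC} in every order \cite{M26}. They are stated with unspecified constants depending on $d$. The Rosenthal-type inequalities of Gin\'e, Lata{\l}a and Zinn \cite{GLZ} apply to all decoupled nonnegative chaoses, but for large $p$ their two sides differ by a factor $(Cp/\ln p)^d$.

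In this paper we determine the best constant in a penalized form of the Lata{\l}a--{\L}ochowski--Meller formula, for every $p$, every law in $L_p$ and every $d$, up to the $d$-th power of a universal number (Theorem \ref{main}). In this sense the worst chaoses are products of $d$ independent sums. As a consequence, the formula holds uniformly in $p$ exactly when the moments grow at most like those of a lognormal variable, which is a much weaker requirement than \eqref{MC}. Under \eqref{MC} we remove the factor $d^{kd}$ from Meller's constant and find its correct dependence on $k$. For heavier tails we add Rosenthal-type terms to the formula. One bounded moment of order $s>1$ is then enough for constants which are exponential in $d$ and independent of $p$ (Theorem \ref{heavy}). The same assumption gives two-sided tail bounds (Theorem \ref{tails}).

We use neither decoupling nor induction on $d$. The upper bounds are proved in a form in which $d$ does not appear, since the whole loss is a dilation of the variables. We expand the $p$-th power one factor at a time. This idea is due to Janson, Oleszkiewicz and Ruci\'nski \cite{JOR}, who used it for subgraph counts. Harel, Mousset and Samotij \cite{HMS} developed it for nonnegative polynomials in Bernoulli variables, and Lemma \ref{witness} is in the spirit of their argument. To reach optimal constants for general laws we combine the expansion with a random choice of the point at which $f$ is evaluated (Lemma \ref{random}).

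\section{Notation and main results}

Throughout, $X=(X_1,\ldots,X_n)$ has independent nonnegative coordinates with $\E X_i=1$, and $\xi$ denotes a single nonnegative random variable with $\E\xi=1$. We always have $1\le p<\infty$ and $d\ge1$. The letter $C$ denotes universal constants, and $s'=s/(s-1)$ for $1<s<\infty$.

Let $\cP_n$ be the set of polynomials $f(x)=\sum_{S\subset[n]}a_Sx^S$ with $a_S\ge0$, where $[n]=\{1,\ldots,n\}$ and $x^S=\prod_{i\in S}x_i$. For $c\in(0,\infty)^n$ put
\[
f_c(x)=f(c_1x_1,\ldots,c_nx_n).
\]
A number $c$ is identified with the vector $(c,\ldots,c)$. If $\deg f\le d$ and $1\le c_i\le L$, then $f_c\le L^df$ coefficientwise.

Let $N_i(t)=-\ln\Pro(X_i\ge t)$. Put $\bN_i(t)=N_i(t)$ for $t>1$ and $\bN_i(1)=0$. For $u\ge0$ define
\begin{align*}
M_f(u)&=\sup\Big\{f(x)\ \Big|\ x\in[1,\infty)^n,\ \sum_i\bN_i(x_i)\le u\Big\},\\
\Phi_p(f)&=\sup_{x\in[1,\infty)^n}f(x)\exp\Big(-\frac1p\sum_i\bN_i(x_i)\Big)=\sup_{u\ge0}e^{-u/p}M_f(u).
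\end{align*}

The constants are expressed by a one-dimensional quantity. Let $\xi\in L_p$ and let $N,\bN$ be defined for $\xi$ as above. For $t\ge1$ and $q\ge0$ set
\[
h(t)=p\big(e^{\bN(t)/p}-1\big),\qquad y(q)=\sup_{t\ge1}\ t\min\Big\{1,\frac q{h(t)}\Big\},
\]
with the conventions $q/0=\infty$ (also for $q=0$) and $q/\infty=0$. Then let
\[
\kappa_p(\xi)=\sup_{1\le q\le p}\frac{\|\xi\|_q}{y(q)^{1-1/q}} .
\]
Since $y\ge1$, we have $1\le\kappa_p(\xi)\le\|\xi\|_p$. The functions $h,y$ associated with $X_i$ are denoted by $h_i,y_i$.

\begin{twr}\label{main}
\begin{enumerate}[(i)]
\item Let $X_i\in L_p$ and $c_i=2e^2\kappa_p(X_i)$. Then for every $f\in\cP_n$,
\[
\Phi_p(f)\le\|f(X)\|_p\le\Phi_p(f_c).
\]
\item Let the $X_i$ be copies of $\xi\in L_p$. Let $A_{p,d}(\xi)$ be the least number $A$ such that $\|f(X)\|_p\le A\,\Phi_p(f)$ for all $n$ and all $f\in\cP_n$ of degree at most $d$. Then
\[
\Big(\frac{\kappa_p(\xi)}{4e}\Big)^d\le A_{p,d}(\xi)\le\big(2e^2\kappa_p(\xi)\big)^d .
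\]
The lower bound remains true if only decoupled homogeneous chaoses of order $d$ are allowed.
\end{enumerate}
\end{twr}

The first corollary describes the laws for which the constants do not depend on $p$.

\begin{cor}\label{lognormal}
Suppose that all moments of $\xi$ are finite and let $K=\sup_{q\ge1}\|\xi\|_q^{1/q}\in[1,\infty]$. Then
\[
K/2\le\sup_{p\ge1}\kappa_p(\xi)\le9K\ln(eK).
\]
In particular, for each $d$, $\sup_pA_{p,d}(\xi)<\infty$ if and only if $K<\infty$.
\end{cor}

Lognormal variables have $K<\infty$ and violate \eqref{MC} for every $k$.

We now return to the setting of \cite{M16}. Let $(X^{(r)}_i)_{r\le d,\,i\le n}$ be independent, nonnegative, with mean one, and let $N^{(r)}_i(t)=-\ln\Pro(X_i^{(r)}\ge t)$. For a nonnegative array $a=(a_{i_1,\ldots,i_d})$ put
\[
\|a\|_{(p)}=\sup\Big\{\sum a_{i_1,\ldots,i_d}\prod_{r=1}^d\big(1+v^{(r)}_{i_r}\big)\ \Big|\ v^{(r)}\in\R_+^n,\ \sum_iN^{(r)}_i(v^{(r)}_i)\le p\ \text{ for }r\le d\Big\}.
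\]
Let $C(k,d)$ be the least constant such that
\[
\frac{\|a\|_{(p)}}{C(k,d)}\le\Big\|\sum a_{i_1,\ldots,i_d}X^{(1)}_{i_1}\cdots X^{(d)}_{i_d}\Big\|_p\le C(k,d)\|a\|_{(p)}
\]
for all $n,p,a$ and all such variables satisfying \eqref{MC}. The main theorem of \cite{M16} says that $C(k,d)$ is finite.

\begin{cor}\label{regular}
\begin{enumerate}[(i)]
\item If the $X_i$ satisfy \eqref{MC}, then for every $f\in\cP_n$ of degree at most $d$,
\[
e^{-kd}M_f(kdp)\le\|f(X)\|_p\le C^{kd}M_f(kdp).
\]
\item We have $\max\{2^d,(k/e)^{kd}\}\le C(k,d)\le(Ck)^{kd}$.
\end{enumerate}
\end{cor}

Beyond \eqref{MC} the penalty in $\Phi_p$ cannot be replaced by a constraint proportional to $p$. Indeed, if $f(x)=x_1$ and $\|X_1\|_p\le AM_f(Bp)$ for all $p$, then $\|X_1\|_{2p}\le Ae^{2B}\Phi_p(f)\le Ae^{2B}\|X_1\|_p$.

To pass the lognormal barrier we enlarge the functional. Write $\partial_I=\prod_{i\in I}\partial/\partial x_i$ and
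\begin{align*}
\Theta_p(f)&=\Big(\sum_{I\subset[n]}\Phi_p(\partial_If)^p\prod_{i\in I}\E X_i^p\Big)^{1/p},\\
\gamma_p(\xi)&=\min\big\{\gamma\ge1\ \big|\ \E\,\xi e^{\min\{N(\xi),p\}/\gamma}\le e\big\}.
\end{align*}
The minimum exists and $\gamma_p(\xi)\le p$.

\begin{twr}\label{heavy}
Let $X_i\in L_p$ and $c_i=4e^3\gamma_p(X_i)$. Then for every $f\in\cP_n$,
\[
\Theta_p(f_{1/2})\le\|f(X)\|_p\le\Theta_p(f_c).
\]
If moreover $\deg f\le d$ and $\|X_i\|_s\le K$ for some $s>1$ and all $i$, then
\begin{equation}\label{onemoment}
2^{-d}\,\Theta_p(f)\le\|f(X)\|_p\le\big(8e^3s'\ln(eK)\big)^d\,\Theta_p(f).
\end{equation}
\end{twr}

The constant in \eqref{onemoment} has to depend on $K$; see Remark \ref{bernoulli}. For tails no additional terms are needed.

\begin{twr}\label{tails}
\begin{enumerate}[(i)]
\item Suppose that $\|X_i\|_s\le K$ for some $s>1$ and all $i$. Let $0<\lambda<1-1/s$ and $L=K(1-\lambda s')^{-1/s'}$. Then $\Pro(f(X)>M_{f_L}(u))\le e^{-\lambda u}$ for all $f\in\cP_n$ and $u\ge0$. If $\deg f\le d$, then
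\[
\Pro\big(f(X)>L^dM_f(u)\big)\le e^{-\lambda u},\qquad
\Pro\big(f(X)\ge\tfrac12M_f(u)\big)\ge(2K^d)^{-s'}e^{-u}.
\]
\item Let the $X_i$ be copies of $\xi$, where $s_*=\sup\{s\ge1\,|\,\E\xi^s<\infty\}$ is finite. Suppose that for some $\lambda,L,B>0$ we have $\Pro(f(X)>LM_f(u))\le Be^{-\lambda u}$ for all $n$, all $u\ge0$ and $f(x)=x_1+\ldots+x_n$. Then $\lambda\le1-1/s_*$.
\end{enumerate}
\end{twr}

Thus in (i) a moment of order greater than one is necessary, and for every law with $s_*<\infty$ the resulting range $\lambda<1-1/s_*$ is optimal apart from its endpoint.

\section{Preliminaries}

We first collect the one-dimensional facts. By Markov's inequality,
\begin{equation}\label{markov}
h(t)\ge\bN(t)\ge\ln t\qquad\text{for }t\ge1 .
\end{equation}
In particular $y(0)=1$.

\begin{lem}\label{y}
Let $\xi\in L_p$. The function $y$ is finite and nondecreasing, and
\begin{enumerate}[(i)]
\item $y(q)\le(q/r)y(r)$ for $0<r\le q$,
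\item $t\le y(q)\max\{1,h(t)/q\}$ for $t\ge1$ and $q>0$,
\item $te^{-\bN(t)/q}\le y(q)$ for $t\ge1$ and $0<q\le p$,
\item $y(p)\le2\|\xi\|_p$.
\end{enumerate}
\end{lem}

\begin{proof}
Monotonicity, (i) and (ii) are immediate from the definition. For $w\ge0$ the function $r\mapsto r(e^{w/r}-1)$ is nonincreasing. Hence $h(t)\le qe^{\bN(t)/q}$ for $q\le p$, which gives (iii). Finally, with $z=e^{\bN(t)/p}\ge1$,
\[
t\min\{1,p/h(t)\}=t\min\{1,1/(z-1)\}\le2t/z\le2\|\xi\|_p
\]
by Markov's inequality and $\|\xi\|_p\ge1$. This proves (iv). Finiteness follows from (iv), (i) and monotonicity.
\end{proof}

\begin{lem}\label{exp}
If $\|\xi\|_s\le K$ for some $s>1$, then
\[
\E\,\xi e^{\lambda N(\xi)}\le K(1-\lambda s')^{-1/s'}\qquad\text{for }0<\lambda<1/s',
\]
and $\gamma_p(\xi)\le2s'\ln(eK)$ for every $p$.
\end{lem}

\begin{proof}
The function $N$ is nondecreasing and left-continuous. So for $r\ge0$ the set $\{N>r\}$ is a half-line $(t_0,\infty)$, and
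\[
\Pro(N(\xi)>r)=\lim_{t\downarrow t_0}e^{-N(t)}\le e^{-r}.
\]
Thus $N(\xi)<\infty$ a.s.\ and $\E e^{\lambda s'N(\xi)}\le(1-\lambda s')^{-1}$. The first claim follows from H\"older's inequality. For $\lambda=1/(2s')$ its right-hand side is at most $2K$. Let $r=\ln(eK)\ge1$. Jensen's inequality for the probability measure $\xi\,d\Pro$ gives $\E\,\xi e^{N(\xi)/(2s'r)}\le(2K)^{1/r}\le e$.
\end{proof}

The next lemma explains the role of $y$. The number $\bN(y(q))$ may be much larger than $q$. Nevertheless, since $f$ is affine in each variable, a coordinate can be raised to $y(q)$ at the price $q$.

\begin{lem}\label{random}
Let $X_i\in L_p$. For all $f\in\cP_n$ and $q_1,\ldots,q_n\ge0$,
\[
f\big(y_1(q_1),\ldots,y_n(q_n)\big)\le\Phi_p(f)\exp\Big(\frac1p\sum_iq_i\Big).
\]
\end{lem}

\begin{proof}
Take $t_i\ge1$ with $h_i(t_i)<\infty$ and put $\rho_i=\min\{1,q_i/h_i(t_i)\}$. Let $Y_i$ be independent, equal to $t_i$ with probability $\rho_i$ and to $1$ otherwise. Then $\E Y_i\ge\rho_it_i$ and
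\[
\E e^{\bN_i(Y_i)/p}=1+\rho_ih_i(t_i)/p\le e^{q_i/p}.
\]
Therefore
\[
f(\rho_1t_1,\ldots,\rho_nt_n)\le f(\E Y)=\E f(Y)\le\Phi_p(f)\prod_i\E e^{\bN_i(Y_i)/p}\le\Phi_p(f)e^{\sum_iq_i/p}.
\]
It remains to take the supremum over $t_1,\ldots,t_n$.
\end{proof}

The last lemma will give the upper tail bound. We write $f(x_I,z_{I^c})$ for the value of $f$ at the point which agrees with $x$ on $I$ and with $z$ outside $I$.

\begin{lem}\label{witness}
Let $w_i\colon[0,\infty)\to[0,\infty]$ be measurable, with $w_i(X_i)<\infty$ a.s.\ and $\mu_i=\E X_ie^{w_i(X_i)}<\infty$. Let $f\in\cP_n$ and $T,u\in\R$. Suppose that
\[
f(x_I,\mu_{I^c})\le T\quad\text{whenever }I\subset[n],\ x_I\in[0,\infty)^I,\ \sum_{i\in I}w_i(x_i)\le u .
\]
Then $\Pro(f(X)>T)\le e^{-u}$.
\end{lem}

\begin{proof}
We use induction on $n$. We may assume that $u\ge0$, and then the choice $I=\emptyset$ gives $f(\mu)\le T$. If $f$ is constant, in particular if $n=0$, the probability is zero. Otherwise $T\ge f(\mu)>a_\emptyset$, because $\mu_i\ge1$.

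Let $S\ne\emptyset$ and fix $x_S$ with $\sum_{i\in S}w_i(x_i)<\infty$. The polynomial $f(x_S,\cdot)$ has fewer variables and satisfies the hypothesis with $u-\sum_{i\in S}w_i(x_i)$ in place of $u$. Conditioning on $X_S$ we get
\[
\E X^S\ind_{\{f(X)>T\}}\le e^{-u}\,\E\prod_{i\in S}X_ie^{w_i(X_i)}=e^{-u}\mu^S .
\]
Hence
\begin{align*}
(T-a_\emptyset)\Pro(f(X)>T)&\le\sum_{S\ne\emptyset}a_S\,\E X^S\ind_{\{f(X)>T\}}\\
&\le e^{-u}(f(\mu)-a_\emptyset)\le e^{-u}(T-a_\emptyset).\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem \ref{main} and its corollaries}

We prove the upper bound in a form which will also serve for Theorem \ref{heavy}. In the next statement $y_i$ and $\Phi_p$ are still those defined by the variables $X_i$.

\begin{prop}\label{expansion}
Let $X_i\in L_p$ and $b_i\ge1$. Let $V_1,\ldots,V_n$ be independent nonnegative random variables such that
\[
\E V_i^q\le b_i^q\,y_i(q)^{q-1}\qquad\text{for }1\le q\le p .
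\]
Then $\|f(V)\|_p\le\Phi_p(f_c)$ for every $f\in\cP_n$, where $c_i=2e^2b_i$.
\end{prop}

\begin{proof}
Put $\Phi=\Phi_p(f_c)$ and write $p=m+\theta$, where $m\ge0$ is an integer and $0<\theta\le1$. Let $\pi_i(l)=\prod_{j=0}^{l-1}y_i(j)$, so that $\pi_i(0)=1$. For a multiindex $\alpha$ we write
\[
|\alpha|=\sum_i\alpha_i,\qquad x^\alpha=\prod_ix_i^{\alpha_i},\qquad \pi(\alpha)=\prod_i\pi_i(\alpha_i),\qquad y(\alpha)=(y_i(\alpha_i))_{i\le n}.
\]
Lemma \ref{random} gives
\begin{equation}\label{step}
f_c(y(\alpha))\le\Phi e^{|\alpha|/p}.
\end{equation}

\emph{Step 1: moments of one variable.} Let $1\le l\le m$, $\eta\in\{0,\theta\}$ and $q=l+\eta$. By Lemma \ref{y}(i),
\[
y_i(q)^{q-1}\le\Big(\prod_{j=1}^{l-1}\frac qj\,y_i(j)\Big)\Big(\frac ql\,y_i(l)\Big)^\eta\le\frac{(l+1)^l}{l!}\,\pi_i(l)\,y_i(l)^\eta .
\]
Since $(l+1)^l/l!=\prod_{j=1}^l(1+1/j)^j\le e^l$, we obtain
\begin{equation}\label{onevar}
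\E V_i^{l+\eta}\le(eb_i)^l\,\pi_i(l)\,\big(b_iy_i(l)\big)^\eta .
\end{equation}

\emph{Step 2: the last factor.} Fix $\alpha\in\{0,\ldots,m\}^n$. Let $J=\{i\,|\,\alpha_i>0\}$ and $z_i=b_iy_i(\alpha_i)$. Write $f(x)=\sum_{T\subset J}x^Tg_T(x)$, where $g_T\in\cP_n$ does not depend on $x_J$. For $i\notin J$ we have $\E V_i\le b_i=z_i$, so $\E g_T(V)^\theta\le g_T(z)^\theta$ by Jensen's inequality. Subadditivity of $t\mapsto t^\theta$, independence and \eqref{onevar} yield
\[
\E V^\alpha f(V)^\theta\le\sum_{T\subset J}\E\big[V^\alpha(V^T)^\theta\big]\,g_T(z)^\theta
\le(eb)^\alpha\pi(\alpha)\sum_{T\subset J}\big(z^Tg_T(z)\big)^\theta .
\]
The last sum has at most $2^{|\alpha|}$ terms, and each of them is at most $f(z)^\theta\le f_c(y(\alpha))^\theta$. We use \eqref{step}, the identity $(2eb)^\alpha=c^\alpha e^{-|\alpha|}$ and $1-\theta/p=m/p$ to get
\begin{equation}\label{last}
\E V^\alpha f(V)^\theta\le\Phi^\theta c^\alpha\pi(\alpha)e^{-m|\alpha|/p}.
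\end{equation}

\emph{Step 3: the other factors.} Put $Z_0=1$ and, for $j\ge1$,
\[
Z_j=\sum_{S_1,\ldots,S_j\subset[n]}a_{S_1}\cdots a_{S_j}\,c^\alpha\pi(\alpha)e^{-j|\alpha|/p},\qquad\text{where }\alpha=\ind_{S_1}+\ldots+\ind_{S_j}.
\]
Expanding $f(V)^m$ and applying \eqref{last} we see that $\E f(V)^p\le\Phi^\theta Z_m$. Observe that $\pi(\alpha+\ind_S)=\pi(\alpha)y(\alpha)^S$ and $|\alpha+\ind_S|\ge|\alpha|$. Summing over $S_{j+1}$ first and using \eqref{step}, we find
\[
Z_{j+1}\le\sum_{S_1,\ldots,S_j}a_{S_1}\cdots a_{S_j}\,c^\alpha\pi(\alpha)e^{-(j+1)|\alpha|/p}f_c(y(\alpha))\le\Phi Z_j .
\]
So $Z_m\le\Phi^m$ and $\E f(V)^p\le\Phi^p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) The upper bound is Proposition \ref{expansion} with $V=X$ and $b_i=\kappa_p(X_i)$. For the lower bound take $x\in[1,\infty)^n$ and $I=\{i\,|\,x_i>1\}$. By monotonicity of $f$, independence and Jensen's inequality,
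\[
\E f(X)^p\ge\Pro(X_i\ge x_i\text{ for }i\in I)\ \E f(x_I,X_{I^c})^p\ge e^{-\sum_i\bN_i(x_i)}f(x)^p .
\]

(ii) The upper bound follows from (i). For the lower bound fix $q\in[1,p]$ and put
\[
y=y(q),\qquad D=\min\{y,e^q\},\qquad m=\lfloor p/q\rfloor,\qquad l=\lfloor y/D\rfloor .
\]
Both $m$ and $l$ are positive, so $m\ge p/(2q)$ and $l\ge y/(2e^q)$. Let $n=ml$ and $\sigma(x)=x_1+\ldots+x_n$.

We claim that $t\le D+yh(t)/q$ for all $t\ge1$. If $h(t)\ge q$, this follows from Lemma \ref{y}(ii). If $h(t)<q$, then $t\le y$ by the same lemma and $t\le e^q$ by \eqref{markov}. Since $nD\le my\le py/q$, the claim gives, for $x\in[1,\infty)^n$,
\[
\sigma(x)\le\frac{py}q\Big(1+\sum_i\frac{h(x_i)}p\Big)\le\frac{py}q\prod_i\Big(1+\frac{h(x_i)}p\Big)=\frac{py}q\,e^{\sum_i\bN(x_i)/p}.
\]
Thus
\begin{equation}\label{sumupper}
\Phi_p(\sigma)\le py/q .
\end{equation}

Next split $\sigma(X)$ into $m$ independent sums $W_1,\ldots,W_m$ of $l$ terms each. By the inequality between arithmetic and geometric means, $\E\sigma(X)^p\ge m^p\prod_j\E W_j^{p/m}$. As $p/m\ge q$ and $\E W_1^q\ge l\,\E\xi^q$, we get
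\begin{equation}\label{sumlower}
\|\sigma(X)\|_p\ge m\|W_1\|_q\ge ml^{1/q}\|\xi\|_q\ge\frac1{4e}\cdot\frac{\|\xi\|_q}{y^{1-1/q}}\cdot\frac{py}q .
\end{equation}
(The bound $ml^{1/q}\|\xi\|_q$ is a form of the lower estimate for i.i.d.\ sums in \cite{L97}.)

Let $f$ be the product of $d$ copies of $\sigma$ in disjoint sets of variables. It is a decoupled homogeneous chaos of order $d$, with $\Phi_p(f)=\Phi_p(\sigma)^d$ and $\|f(X)\|_p=\|\sigma(X)\|_p^d$. We combine \eqref{sumupper} with \eqref{sumlower} and take the supremum over $q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{lognormal}]
The choice $q=p$ and Lemma \ref{y}(iv) give $\kappa_p(\xi)\ge\frac12\|\xi\|_p^{1/p}$, which proves the lower bound.

Suppose that $K<\infty$ and $1\le q\le p$. Let $R=K^{4q}$ and $w=\sup_{t\ge1}te^{-\bN(t)/q}$. Then $1\le w\le\|\xi\|_q\le K^q$, and $w\le y(q)$ by Lemma \ref{y}(iii). We have $\E\xi^q\ind_{\{\xi>R\}}\le R^{-q}\E\xi^{2q}\le1$ and
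\[
\E\xi^q\ind_{\{\xi\le R\}}\le1+\int_1^Rqt^{q-1}(w/t)^q\,dt=1+4q^2w^q\ln K .
\]
Hence $\E\xi^q\le4q^2\ln(eK)\,K^qy(q)^{q-1}$. We take $q$-th roots and use $4q^{2/q}\le4e^{2/e}<9$. The last assertion follows from Theorem \ref{main}(ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{regular}]
If $\xi$ satisfies \eqref{MC}, then $\|\xi\|_q\le2^{k\lceil\log_2q\rceil}\le2^{kq}$ for $q\ge1$. By Corollary \ref{lognormal} and Theorem \ref{main},
\begin{equation}\label{regphi}
\Phi_p(f)\le\|f(X)\|_p\le C^{kd}\Phi_p(f)\qquad\text{if }\deg f\le d .
\end{equation}
We use \cite[Lemma 3.1]{M16}: if $\xi\ge0$ has mean one and satisfies \eqref{MC}, then $N(\Lambda tx)\ge t^{1/k}N(x)$ for all $t,x\ge1$, where $\Lambda=8^{k+1}$. It shows that for $x,\tau\ge1$ the number $x'=\max\{1,x/(\Lambda\tau^k)\}$ satisfies
\begin{equation}\label{shrink}
x\le\Lambda\tau^kx',\qquad\bN(x')\le\bN(x)/\tau .
\end{equation}

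(i) Clearly $\Phi_p(f)\ge e^{-kd}M_f(kdp)$. Conversely, let $x\in[1,\infty)^n$ have $u=\sum_i\bN_i(x_i)<\infty$. Apply \eqref{shrink} to every coordinate with $\tau=\max\{1,u/(kdp)\}\le e^{u/(kdp)}$. This gives
\[
f(x)\le(\Lambda\tau^k)^dM_f(kdp)\le\Lambda^de^{u/p}M_f(kdp).
\]
So $\Phi_p(f)\le\Lambda^dM_f(kdp)$, and (i) follows from \eqref{regphi}.

(ii) Let $f\in\cP_{nd}$ be the multilinear form with coefficients $a$. For $v\ge0$ we have $1+v\le2\max\{1,v\}$ and $\bN(\max\{1,v\})\le N(v)$. Hence
\[
\|a\|_{(p)}\le2^dM_f(dp)\le(2e)^d\Phi_p(f).
\]
Now take $x=(x^{(r)}_i)\in[1,\infty)^{nd}$ with all $u_r=\sum_i\bN^{(r)}_i(x^{(r)}_i)$ finite. In the $r$-th group apply \eqref{shrink} with $\tau_r=\max\{1,u_r/p\}\le ke^{u_r/(kp)}$. For each resulting coordinate $x'$ put $v=x'\ind_{\{x'>1\}}$. Then $x'\le1+v$ and $N(v)=\bN(x')$, so
\[
f(x)\le\|a\|_{(p)}\prod_{r=1}^d\Lambda\tau_r^k\le(\Lambda k^k)^de^{\sum_ru_r/p}\|a\|_{(p)} .
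\]
Thus $\Phi_p(f)\le(\Lambda k^k)^d\|a\|_{(p)}$. By \eqref{regphi}, $C(k,d)\le(Ck)^{kd}$.

For the lower bounds take $n=1$ and $a_{1,\ldots,1}=1$. Variables identically equal to $1$ have $\|a\|_{(p)}=2^d$, so $C(k,d)\ge2^d$. Next take copies of $\xi=\mathcal E^k/k!$, where $\mathcal E$ is standard exponential. They satisfy \eqref{MC}, because $\Gamma(2r+1)\le4^r\Gamma(r+1)^2$ for $r\ge1$. Here $\|a\|_{(p)}=(1+p^k/k!)^d$, while the norm of the chaos is
\[
\|\xi\|_p^d=\big(\Gamma(kp+1)^{1/p}/k!\big)^d\ge\big((kp/e)^k/k!\big)^d .
\]
Letting $p\to\infty$ we obtain $C(k,d)\ge(k/e)^{kd}$.
\end{proof}

\section{Proofs of Theorems \ref{heavy} and \ref{tails}}

\begin{proof}[Proof of Theorem \ref{heavy}]
The polynomial $\partial_If$ does not depend on $x_I$, and $\sum_Ix^I\partial_If(x)=f(2x)$. By the lower bound in Theorem \ref{main}(i),
\[
\Theta_p(f)^p\le\sum_I\E\big(X^I\partial_If(X)\big)^p\le\E f(2X)^p .
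\]
Applied to $f_{1/2}$, this is the required lower bound.

For the upper bound consider first a single variable $\xi\in L_p$. Put
\[
\gamma=\gamma_p(\xi),\qquad U=\xi\ind_{\{N(\xi)\le p\}},\qquad Z=\xi-U,\qquad V=e+U .
\]
The definition of $\gamma$ gives $e^{p/\gamma}\E Z\le e$. For $a,z\ge0$,
\[
(a+z)^p-a^p\le pe^{p/\gamma}a^{p-1}z+(1+\gamma)^pz^p .
\]
Indeed, if $z\le a/\gamma$ the first term suffices by the mean value theorem, and otherwise $a+z\le(1+\gamma)z$. Since $UZ=0$, for $a,b\ge0$ we get
\begin{align}
\E(a+b\xi)^p&=\E(a+bU)^p+\E\big[(a+bZ)^p-a^p\big]\notag\\
&\le\E(a+bU)^p+pa^{p-1}be+(1+\gamma)^pb^p\,\E\xi^p\notag\\
&\le\E(a+bV)^p+(1+\gamma)^pb^p\,\E\xi^p ,\label{split}
\end{align}
where the last step uses convexity of $t\mapsto t^p$.

We now estimate the moments of $V$. Let $1\le q\le p$. If $\xi>1$ and $N(\xi)\le p$, then $h(\xi)\le2N(\xi)$. Lemma \ref{y}(ii) and the inequality $2w\le e^w$ give
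\[
\xi\le y(q)\max\{1,2N(\xi)/q\}\le\gamma y(q)e^{N(\xi)/(\gamma q)} .
\]
This bound is also true when $\xi\le1$. Therefore
\[
\E U^q\le(\gamma y(q))^{q-1}\,\E\,\xi e^{N(\xi)/\gamma}\ind_{\{N(\xi)\le p\}}\le e(\gamma y(q))^{q-1},
\]
and so
\begin{equation}\label{V}
\|V\|_q\le e+\|U\|_q\le2e\gamma\,y(q)^{1-1/q}.
\end{equation}

Let $V_i,\gamma_i$ correspond to $X_i$. We apply \eqref{split} to the coordinates one after another, each time conditionally on the others. This is the kind of iteration used for Rosenthal-type inequalities in \cite{GLZ}. It yields
\[
\E f(X)^p\le\sum_{I\subset[n]}\E\big(\partial_If(V)\big)^p\prod_{i\in I}(1+\gamma_i)^p\,\E X_i^p .
\]
By \eqref{V}, Proposition \ref{expansion} applies with $b_i=2e\gamma_i$ and gives $\|\partial_If(V)\|_p\le\Phi_p((\partial_If)_c)$. Since $\partial_I(f_c)=c^I(\partial_If)_c$ and $1+\gamma_i\le c_i$, the sum is at most $\Theta_p(f_c)^p$.

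Finally, \eqref{onemoment} follows from Lemma \ref{exp}, because $\Theta_p$ is positively homogeneous and nondecreasing in the coefficients.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tails}]
(i) Take $w_i=\lambda N_i$ in Lemma \ref{witness}. By Lemma \ref{exp}, $\mu_i\le L$. Suppose that $\sum_{i\in I}w_i(x_i)\le\lambda u$. Let $z_i=\max\{1,x_i\}$ for $i\in I$ and $z_i=1$ otherwise. Then $\sum_i\bN_i(z_i)\le u$ and
\[
f(x_I,\mu_{I^c})\le f_L(z)\le M_{f_L}(u).
\]
Lemma \ref{witness} gives $\Pro(f(X)>M_{f_L}(u))\le e^{-\lambda u}$. If $\deg f\le d$, then $M_{f_L}(u)\le L^dM_f(u)$.

For the lower bound we may assume that $f\ne0$. The functions $\bN_i$ are lower semicontinuous and tend to infinity, so $M_f(u)=f(x)$ for some admissible $x$. Let $I=\{i\,|\,x_i>1\}$ and $W=f(x_I,X_{I^c})$. Then $\E W=f(x)$, and $\|W\|_s\le K^df(x)$ by the triangle inequality. By H\"older's inequality,
\[
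\tfrac12f(x)\le\E W\ind_{\{W\ge f(x)/2\}}\le K^df(x)\,\Pro\big(W\ge\tfrac12f(x)\big)^{1/s'} .
\]
The event $\{X_i\ge x_i\text{ for }i\in I\}$ is independent of $W$, has probability at least $e^{-u}$, and implies $f(X)\ge W$. The lower bound follows.

(ii) Markov's inequality and integration of the tail show that $s_*=\liminf_{t\to\infty}N(t)/\ln t$. Let $t\to\infty$ along a sequence on which $N(t)/\ln t\to s_*$. Fix $0<\rho<1$ and put $n=\lfloor t^\rho\rfloor$, $u=\rho^2s_*\ln t$. For large $t$ we have $N(t^\rho)>u$. So a point admissible in the definition of $M_f(u)$ has all coordinates below $t^\rho$, and by \eqref{markov} at most $u$ of them exceed $e$. Hence $M_f(u)\le(e+u)t^\rho<t/L$ for large $t$. As $ne^{-N(t)}\le1$,
\[
\tfrac12ne^{-N(t)}\le\Pro\big(\max_{i\le n}X_i\ge t\big)\le\Pro\big(f(X)>LM_f(u)\big)\le Be^{-\lambda u}.
\]
We take logarithms, divide by $\ln t$ and pass to the limit. This gives $\rho-s_*\le-\lambda\rho^2s_*$, and it remains to let $\rho\to1$.
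\end{proof}

\begin{rem}\label{bernoulli}
Let $\xi$ be equal to $1/\delta$ with probability $\delta$ and to $0$ otherwise. Suppose that $p\ge\ell:=\ln(1/\delta)\ge e$. On $(1,1/\delta]$ the function $h$ has a constant value $h_0\in[\ell,2\ell]$. For $q\ge1$ we have $y(q)=\delta^{-1}\min\{1,q/h_0\}$ and $\|\xi\|_q=\delta^{-1+1/q}$, so
\[
\kappa_p(\xi)=\sup_{1\le q\le p}\max\{1,h_0/q\}^{1-1/q}.
\]
Up to universal factors this supremum equals $\ell/\ln\ell$ and is attained at $q=\ln h_0$. Thus for sparse Bernoulli variables and $p\ge\ell$, the number $A_{p,d}(\xi)^{1/d}$ is of order $\ell/\ln\ell$ for every $d$.

Consider the sum $\sigma$ from the proof of Theorem \ref{main}(ii) with this $q$. It has $n\le p/\delta$ terms, so $n^{1/p}\|\xi\|_p\le2/\delta\le4py/q$. By \eqref{sumupper}, $\Theta_p(\sigma)\le5py/q$, and \eqref{sumlower} gives $\|\sigma(X)\|_p\ge\frac{\ell}{C\ln\ell}\Theta_p(\sigma)$. The functional $\Theta_p$ is multiplicative on polynomials in disjoint sets of variables, and $\|\xi\|_2=e^{\ell/2}$. Hence for $s=2$ and any $d$, the factor $\ln(eK)$ in \eqref{onemoment} cannot be replaced by $o(\ln K/\ln\ln K)$ as $K\to\infty$.
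\end{rem}

\end{document}
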